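# A Short Proof of Khlopin's Estimates for the Fréchet Subdifferential of a Supremum

Claude

*Autonomous unpublished manuscript*

**Abstract.** D. V. Khlopin obtained convex and non-convex upper estimates for the Fréchet subdifferential of the supremum of an arbitrary family of lower semicontinuous functions on a Fréchet smooth space. These estimates localize the values of the continuous members of the family from both sides. We give a short proof of his full theorem. The only result of nonsmooth analysis that it uses is the density of the points of Fréchet subdifferentiability in the graph of a function. No mean value inequality, sum rule, or earlier formula for a supremum is needed. The proof works in every Asplund space, as Khlopin hoped, and the theorem fails in every other Banach space.

**Keywords:** supremum function, Fréchet subdifferential, Asplund space, marginal function

**MSC:** 49J52, 49J53

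## Introduction

Let $f_\gamma:\mathbb X\to\mathbb R\cup\{+\infty\}$ $(\gamma\in\Gamma)$ be lower semicontinuous functions on a Banach space $\mathbb X$, indexed by an arbitrary non-empty set, and let
$$f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).$$
The problem is to approximate a Fréchet subgradient of $f$ by convex combinations of subgradients of the $f_\gamma$ at nearby points. It was studied by Ledyaev and Treiman [10], Mordukhovich and Nghia [12], and Pérez-Aros [13]. For Fréchet smooth $\mathbb X$, Khlopin [8, Theorem 1] showed that the values of the continuous $f_\gamma$ at these points can also be kept close to the given value of $f$, and he derived a non-convex estimate.

The proof in [8], the only one of the full statement that we know, draws on six results:

- a two-sided mean value inequality [7];
- the usual one-sided mean value inequality;
- the strong approximate sum rule;
- the subdifferential variational principle;
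- the supremum formula of [12] for uniformly Lipschitz families;
- the supremum formula of [13] for increasing families.

We keep only a weak consequence of the variational principle, namely that subgradients exist densely. Applied to one marginal function, it gives a local lemma about cones. For a ray, this lemma yields the convex estimate. For a finite-dimensional subspace, it yields the non-convex one. Smoothness of the norm plays no role, so the question about Asplund spaces raised in [8, Remark 7] is answered as well.

Section 1 contains the notation and the lemma. Section 2 states the theorem and identifies the ideas taken from earlier work. The theorem is proved in Section 3.

## 1. Basic Definitions and Preliminaries

Throughout, $\mathbb X$ is a real Banach space with closed unit ball $B$. We write $\operatorname{co}$ for the convex hull and $\operatorname{cl}^{w^*}$ for the weak* closure in $\mathbb X^*$. The space is *Asplund* if all its separable subspaces have separable duals. This class contains the *Fréchet smooth* spaces, those with an equivalent norm of class $C^1$ on $\mathbb X\setminus\{0\}$.

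If $g:\mathbb X\to\mathbb R\cup\{+\infty\}$ is finite at $x$, its Fréchet subdifferential $\hat\partial g(x)$ consists of all $\zeta\in\mathbb X^*$ such that
$$g(x+h)\ge g(x)+\zeta h+o(\|h\|)\quad\text{as }h\to0 .$$
If $g(x)=+\infty$, this set is empty.

We use the following standard fact; see [4] and [11, Corollary 2.29].

**Proposition 1.** *Let $\mathbb X$ be Asplund, and let $g:\mathbb X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $p$. Then there are points $y_n\to p$ with $g(y_n)\to g(p)$ and $\hat\partial g(y_n)\ne\varnothing$.*

In the Fréchet smooth setting of [8], this is immediate from the Borwein–Preiss principle [1], applied on small balls around $p$; see [2, Section 3.1]. Proposition 1 says nothing about the size or direction of the subgradients. The next lemma supplies the control we need.

**Lemma 1.** *Let $\mathbb X$, $g$, and $p$ be as in Proposition 1. Let $C$ be a closed convex cone in a finite-dimensional subspace of $\mathbb X$, let $\delta>0$, and suppose that*
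$$g(p+c)\ge g(p)-\delta\|c\|\quad\text{for all }c\in C\text{ of sufficiently small norm}.\tag{1.1}$$
*Then there exist $x\in\mathbb X$ and $\zeta\in\hat\partial g(x)$ such that*
$$\|x-p\|<\delta,\qquad |g(x)-g(p)|<\delta,\tag{1.2}$$
$$\zeta(x-p)\ge-\delta,\qquad \zeta w\ge-2\delta\|w\|\quad\text{for all }w\in C.\tag{1.3}$$

*Proof.* We may assume that $p=0$, $g(0)=0$, and (1.1) holds on $C\cap2\rho B$ for some $\rho>0$. Put $Q=[1/2,1]\times(C\cap\rho B)$ and
$$F(y,\mu,c)=g\Big(\frac{y+c}{\mu}\Big)+\delta(1-\mu)+2\delta\|c\|,\qquad m(y)=\min_{(\mu,c)\in Q}F(y,\mu,c).$$
Since $F$ is lower semicontinuous and $Q$ is compact, the minimum is attained and $m$ is lower semicontinuous. We have $F(0,1,0)=0$, while at every other point of $Q$ condition (1.1) gives
$$F(0,\mu,c)\ge\delta(1-\mu)+\delta(2-1/\mu)\|c\|>0 .$$
In particular, $m(0)=0$.

By Proposition 1, there are $y_n\to0$ and $\eta_n\in\hat\partial m(y_n)$ with $m(y_n)\to0$. Let the minimum defining $m(y_n)$ be attained at $(\mu_n,c_n)$. Every cluster point $(\mu,c)$ of these pairs satisfies $F(0,\mu,c)\le0$, so $(\mu_n,c_n)\to(1,0)$. Hence $x_n=(y_n+c_n)/\mu_n\to0$ and $g(x_n)\to0$. Fix $n$ so large that $x_n$ satisfies (1.2), $\mu_n>1/2$, and $\|c_n\|<\rho$, and drop the index $n$.

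For $h\in\mathbb X$, $w\in C$, and all small $s>0$, the identity $y+c=\mu x$ gives
$$\begin{aligned}
m(y+\mu h)&\le F(y+\mu h,\mu,c)=m(y)+g(x+h)-g(x),\\
m(y-sx)&\le F(y-sx,\mu-s,c)=m(y)+\delta s,\\
m(y-sw)&\le F(y-sw,\mu,c+sw)\le m(y)+2\delta s\|w\|.
\end{aligned}$$
Since $\eta\in\hat\partial m(y)$, the first line shows that $\zeta=\mu\eta$ belongs to $\hat\partial g(x)$. The other two show that $\eta x\ge-\delta$ and $\eta w\ge-2\delta\|w\|$. As $0<\mu\le1$, (1.3) follows. $\square$

## 2. The main result

Let $f_\gamma$ and $f$ be as in the Introduction. For a non-empty finite set $\mathcal T\subset\Gamma$, put $f_{\mathcal T}=\max_{\gamma\in\mathcal T}f_\gamma$. Following [8], let $|a|_\gamma$ mean $|a|$ if $f_\gamma$ is continuous on $\mathbb X$, and $a$ otherwise. In both cases $|a+b|_\gamma\le|a|_\gamma+|b|$.

We introduce two abbreviations. When $f_{\mathcal T}(x')$ is finite, set
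$$D_{\mathcal T}(x')=\bigcap_{\varepsilon>0}\operatorname{cl}^{w^*}\operatorname{co}\bigcup_{\substack{\gamma\in\mathcal T,\ x\in x'+\varepsilon B,\\ |f_\gamma(x)-f_\gamma(x')|<\varepsilon}}\hat\partial f_\gamma(x).$$
When $f(\hat x)$ is finite and $\varkappa>0$, let $A_\varkappa(\hat x)$ be the set of pairs $(x',\mathcal T)$, with $\mathcal T\subset\Gamma$ non-empty and finite, such that
$$x'\in\hat x+\varkappa B,\qquad|f_{\mathcal T}(x')-f(\hat x)|<\varkappa,\qquad|f_\gamma(x')-f_{\mathcal T}(x')|_\gamma\le0\quad\text{for all }\gamma\in\mathcal T .$$
The last condition says that every continuous $f_\gamma$ with $\gamma\in\mathcal T$ attains the maximum $f_{\mathcal T}(x')$.

The following is [8, Theorem 1], with the same formula numbers and with "Fréchet smooth" weakened to "Asplund".

**Theorem 1.** *Let $\mathbb X$ be an Asplund space, let $f$ be the supremum of a non-empty family of lower semicontinuous functions $f_\gamma:\mathbb X\to\mathbb R\cup\{+\infty\}$ $(\gamma\in\Gamma)$, and let $\xi\in\hat\partial f(\hat x)$.*

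*(a) For every weak\* neighborhood $U$ of the origin in $\mathbb X^*$ and every $\varepsilon>0$, there are $K\in\mathbb N$ and $\alpha_i\in(0,1]$, $x_i\in\mathbb X$, $\gamma_i\in\Gamma$, $\zeta_i\in\mathbb X^*$ $(i=1,\dots,K)$ such that*
$$\sum_{i=1}^K\alpha_i=1,\tag{2.1}$$
$$\xi\in\sum_{i=1}^K\alpha_i\zeta_i+U,\tag{2.2}$$
*and, for every $i$,*
$$x_i\in\hat x+\varepsilon B,\tag{2.3}$$
$$\zeta_i\in\hat\partial f_{\gamma_i}(x_i),\tag{2.4}$$
$$(\zeta_i-\xi)(x_i-\hat x)>-\varepsilon^2,\tag{2.5}$$
$$\begin{cases}|f_{\gamma_i}(x_i)-f(\hat x)|<\varepsilon&\text{if }f_{\gamma_i}\text{ is continuous},\\ f_{\gamma_i}(x_i)-f_{\gamma_i}(\hat x)<\varepsilon&\text{otherwise}.\end{cases}\tag{2.6}$$
*In particular,*
$$f_{\gamma_i}(x_i)-f(\hat x)\le|f_{\gamma_i}(x_i)-f(\hat x)|_{\gamma_i}<\varepsilon .\tag{2.7}$$
*If $\Gamma$ is finite, one can require in addition that*
$$|f_{\gamma_i}(x_i)-f_{\gamma_i}(\hat x)|<\varepsilon\quad\text{for every }i.\tag{2.8}$$

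*(b) The following inclusions hold:*
$$\hat\partial f(\hat x)\subset\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}\bigcup_{(x',\mathcal T)\in A_\varkappa(\hat x)}D_{\mathcal T}(x')\tag{2.9}$$
$$\subset\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}\operatorname{co}\bigcup_{\substack{\gamma\in\Gamma,\ x\in\hat x+\varkappa B,\\|f_\gamma(x)-f(\hat x)|_\gamma<\varkappa}}\hat\partial f_\gamma(x).\tag{2.10}$$
*In particular, if all the $f_\gamma$ are continuous, then*
$$\hat\partial f(\hat x)\subset\bigcap_{\varkappa>0}\operatorname{cl}^{w^*}\bigcup_{\substack{x'\in\hat x+\varkappa B,\ \varnothing\ne\mathcal T\subset\Gamma\text{ finite},\\|f_{\mathcal T}(x')-f(\hat x)|<\varkappa,\\ f_\gamma(x')=f_{\mathcal T}(x')\ \forall\gamma\in\mathcal T}}D_{\mathcal T}(x').\tag{2.11}$$

Before giving the proof, we describe what it owes to earlier work.

**Remark 1.** Testing the convex estimate one direction at a time is the scheme of [10] and [8]. We conclude it by Hahn–Banach separation, which replaces all of Step 2 in [8]. The idea of moving along a ray to a point where a continuous $f_\gamma$ crosses a suitable line is also taken from [8]. There, the two-sided mean value inequality is then applied from that point. We take the *last* crossing, where (1.1) already holds. The same argument covers discontinuous functions after a shift of the line.

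**Remark 2.** Restricting to a finite-dimensional ball and passing to a finite maximum is the approach of Pérez-Aros [13, Proposition 3.7 and Theorem 3.8]. Here one finite subcover and Lemma 1 replace his use of robust minima, Ekeland's principle, and two fuzzy sum rules. Inactive continuous functions are also discarded in [8].

**Remark 3.** Deriving calculus rules from dense subdifferentiability through infimal convolutions goes back to Ioffe [5]. The function $m$ in Lemma 1 is such a convolution with an extra dilation parameter $\mu$. This parameter gives the lower bound on $\zeta(x-p)$, and hence (2.5), which is asserted but not explicitly checked in [8].

For a ray, the closest result to Lemma 1 that we know is due to Jules and Lassonde [6, Theorem 2.1]. It bounds $\zeta(x-p)$ from above rather than from below. Combining such a local estimate with an elementary argument on a segment is also their method; see [9, Theorem 2 and Lemma 6].

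Apart from [8], the earlier estimates closest to Theorem 1 are:

- (2.1)–(2.4) with the upper bound $f_{\gamma_i}(x_i)<f(\hat x)+\varepsilon$, in reflexive spaces [10, Theorem 3.2];
- the convex estimate for uniformly locally Lipschitz families on Asplund spaces [12, Theorem 3.1(ii)];
- a non-convex estimate for lower semicontinuous families on Asplund spaces, with weights whose sum is only close to one [13, Theorem 3.8].

## 3. The proof of Theorem 1

**Step 0. Normalization.** The case $\mathbb X=\{0\}$ is trivial, so we exclude it. Replace each $f_\gamma$ by
$$x\mapsto f_\gamma(\hat x+x)-f(\hat x)-\xi x .$$
This preserves continuity and shifts all subgradients by $-\xi$. A difference of function values at two points $x,x'$ changes by at most $\|\xi\|\,\|x-x'\|$, which is absorbed by dividing $\varepsilon$ and $\varkappa$ by $1+\|\xi\|$. Thus, in Steps 1 and 2, we may assume that
$$\hat x=0,\qquad f(0)=0,\qquad\xi=0 .$$
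Then $f_\gamma(0)\le0$ for all $\gamma$. Since $0\in\hat\partial f(0)$, for each $\delta\in(0,1)$ there is $r\in(0,\delta)$ such that
$$f>-\delta r\quad\text{on }rB.\tag{3.1}$$

**Step 1. Part (a).** Let $\Xi$ be the set of all $\zeta$ for which some triple $(x,\gamma,\zeta)$ satisfies (2.3)–(2.6), and also (2.8) if $\Gamma$ is finite. We claim that
$$\sup_{\zeta\in\Xi}\zeta v\ge0\quad\text{for every unit vector }v\in\mathbb X.\tag{3.2}$$

Fix $v$. Take $\delta\in(0,1)$ with $3\delta<\min\{\varepsilon,\varepsilon^2\}$, and take $r$ from (3.1). Choose $\gamma$ with $f_\gamma(rv)>-\delta r$, and put
$$\varphi(t)=f_\gamma(tv)+\delta t,\qquad a=\begin{cases}0&\text{if }f_\gamma\text{ is continuous},\\ f_\gamma(0)&\text{otherwise}.\end{cases}$$
Then $\varphi(0)\le a\le0<\varphi(r)$. By lower semicontinuity there is a largest $\tau\in[0,r]$ with $\varphi(\tau)\le a$. We have $\tau<r$ and
$$\varphi(t)>a\ge\varphi(\tau)\quad\text{for all }t\in(\tau,r].\tag{3.3}$$
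If $f_\gamma$ is continuous, this forces $\varphi(\tau)=a$. Hence in both cases the point $p=\tau v$ satisfies $|f_\gamma(p)-a|_\gamma\le\delta\tau<\delta$.

By (3.3), Lemma 1 applies to $f_\gamma$ at $p$ with the ray $C=\{sv:s\ge0\}$. It gives $x$ and $\zeta\in\hat\partial f_\gamma(x)$ with $\zeta v\ge-2\delta$ and
$$\|x\|<2\delta,\qquad\zeta x=\zeta(x-p)+\tau\,\zeta v\ge-3\delta,\qquad|f_\gamma(x)-a|_\gamma<2\delta .$$
These three inequalities imply (2.3), (2.5), and (2.6), respectively.

Suppose $\Gamma$ is finite and $\delta$ is small enough. Then on $2\delta B$ every member $f_\beta$ of the family satisfies $f_\beta>f_\beta(0)-\varepsilon$, and every continuous member satisfies $f_\beta<f_\beta(0)+\varepsilon$. Together with the second line of (2.6), this gives (2.8).

So, for all small $\delta$, the set $\Xi$ contains an element with $\zeta v\ge-2\delta$. This proves (3.2).

By (3.2), $\Xi$ is non-empty and no $v\in\mathbb X$ satisfies $\sup_{\zeta\in\Xi}\zeta v<0$. The separation theorem in $(\mathbb X^*,w^*)$ therefore gives $0\in\operatorname{cl}^{w^*}\operatorname{co}\Xi$. Hence some convex combination of elements of $\Xi$, with positive weights, lies in $-U$. This is (2.1) and (2.2). Finally, (2.7) follows from (2.6) because $f_\gamma\le f$.

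**Step 2. Inclusion (2.9).** Fix $\varkappa>0$ and a basic weak* neighborhood of the origin,
$$V=\{\zeta\in\mathbb X^*:|\zeta v_j|<1,\ j=1,\dots,k\}.$$
Let $L$ be the linear span of $v_1,\dots,v_k$. Take $\delta\in(0,1)$ with $2\delta<\varkappa$ and $2\delta\|v_j\|<1$ for all $j$, and take $r$ from (3.1).

The open sets $\{f_\gamma>-\delta r\}$ cover the compact set $L\cap rB$. Hence $f_{\mathcal S}>-\delta r$ on $L\cap rB$ for some non-empty finite $\mathcal S\subset\Gamma$. Let $p$ minimize $f_{\mathcal S}+\delta\|\cdot\|$ on $L\cap rB$. Since $f_{\mathcal S}(0)\le0$,
$$-\delta r<f_{\mathcal S}(p)\le-\delta\|p\| .$$
Thus $\|p\|<r$ and $|f_{\mathcal S}(p)|<\delta$. In particular, $p$ is a local minimizer on $L$, so the triangle inequality gives (1.1) for $g=f_{\mathcal S}$ and $C=L$. Since $L=-L$, Lemma 1 provides $x'$ and $\zeta\in\hat\partial f_{\mathcal S}(x')$ with
$$\|x'\|<2\delta,\qquad|f_{\mathcal S}(x')|<2\delta,\qquad|\zeta w|\le2\delta\|w\|\quad\text{for all }w\in L .$$
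Hence $\zeta\in V$.

Let $\mathcal T$ be obtained from $\mathcal S$ by deleting each $\gamma$ for which $f_\gamma$ is continuous and $f_\gamma(x')<f_{\mathcal S}(x')$. These strict inequalities persist near $x'$, because $f_{\mathcal S}$ is lower semicontinuous. So $\mathcal T\neq\varnothing$ and $f_{\mathcal T}=f_{\mathcal S}$ near $x'$. Consequently $(x',\mathcal T)\in A_\varkappa(0)$ and $\zeta\in\hat\partial f_{\mathcal T}(x')$.

Part (a), including (2.8), applied to the finite family $(f_\gamma)_{\gamma\in\mathcal T}$ at $x'$, shows that $\zeta\in D_{\mathcal T}(x')$. Thus $V$ meets the union in (2.9). As $V$ and $\varkappa$ were arbitrary, (2.9) is proved, and (2.11) is its special case.

**Step 3. Inclusion (2.10).** Here no normalization is needed. Let $(x',\mathcal T)\in A_\varkappa(\hat x)$, $\gamma\in\mathcal T$, $x\in x'+\varkappa B$, and $|f_\gamma(x)-f_\gamma(x')|<\varkappa$. Then $x\in\hat x+2\varkappa B$ and
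$$|f_\gamma(x)-f(\hat x)|_\gamma\le|f_\gamma(x)-f_\gamma(x')|+|f_\gamma(x')-f_{\mathcal T}(x')|_\gamma+|f_{\mathcal T}(x')-f(\hat x)|<2\varkappa .$$
Taking $\varepsilon=\varkappa$ in the definition of $D_{\mathcal T}(x')$, we see that this set lies in the weak* closed convex hull that appears in (2.10) with parameter $2\varkappa$. It remains to take the union over $(x',\mathcal T)$, the weak* closure, and the intersection over $\varkappa$. $\square$

**Remark 4.** The Asplund assumption cannot be weakened, even for $1$-Lipschitz functions. A non-Asplund Banach space has an equivalent norm $N$ that is nowhere Fréchet differentiable [3, Section I.5], and we may scale it so that $N\le\|\cdot\|$. Take $\Gamma=\mathbb X$ and $f_\gamma(x)=-N(x-\gamma)$. Then $f\equiv0$, so $0\in\hat\partial f(0)$.

A continuous concave function has a continuous affine majorant touching it at any given point. It is therefore Fréchet differentiable wherever it has a Fréchet subgradient. Hence all the sets $\hat\partial f_\gamma(x)$ are empty, and both parts of Theorem 1 fail.

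## 4. Conclusion

All assertions of [8, Theorem 1] follow from dense subdifferentiability, separation, and finite-dimensional compactness. Lemma 1 is applied twice: at the last crossing point on a ray, and at a minimizer on a finite-dimensional ball. The argument also shows that the estimates hold for all lower semicontinuous families on a Banach space exactly when that space is Asplund.

## References

1. Borwein J.M., Preiss D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 1987, vol. 303, pp. 517–527.
2. Borwein J.M., Zhu Q.J. *Techniques of variational analysis.* New York, Springer, 2005.
3. Deville R., Godefroy G., Zizler V. *Smoothness and renormings in Banach spaces.* Harlow, Longman, 1993.
4. Fabian M. Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. *Acta Univ. Carolinae. Math. Phys.*, 1989, vol. 30, no. 2, pp. 51–56.
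5. Ioffe A.D. On subdifferentiability spaces. *Ann. New York Acad. Sci.*, 1983, vol. 410, pp. 107–119.
6. Jules F., Lassonde M. Subdifferential test for optimality. *J. Global Optim.*, 2014, vol. 59, pp. 101–106. arXiv:1212.0532.
7. Khlopin D.V. On two-sided unidirectional mean value inequality in a Fréchet smooth space. *Ural Math. J.*, 2023, vol. 9, no. 2, pp. 132–140.
8. Khlopin D.V. On Fréchet subdifferential of supremum for arbitrary family of continuous functions. *The Bulletin of Irkutsk State University. Series Mathematics*, 2025, vol. 52, pp. 21–33. https://doi.org/10.26516/1997-7670.2025.52.21
9. Lassonde M. Subderivative-subdifferential duality formula. 2016, arXiv:1611.04045.
10. Ledyaev Y.S., Treiman J.S. Sub- and supergradients of envelopes, semicontinuous closures, and limits of sequences of functions. *Russ. Math. Surv.*, 2012, vol. 67, no. 2, pp. 345–373.
11. Mordukhovich B.S. *Variational analysis and generalized differentiation, I: Basic theory.* Berlin, Springer, 2006.
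12. Mordukhovich B.S., Nghia T.T.A. Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data. *SIAM J. Optim.*, 2013, vol. 23, pp. 406–431.
13. Pérez-Aros P. Subdifferential formulae for the supremum of an arbitrary family of functions. *SIAM J. Optim.*, 2019, vol. 29, no. 2, pp. 1714–1743. arXiv:1801.00724.
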